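\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}[1]{\mathbb{H}[#1]}
\newcommand{\KLD}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}

\title{Blind Bits-Back Coding: Amortized Relative Entropy Coding\\ with Any Lossless Compressor as the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative entropy coding (REC) transmits a sample from a target $Q$, known only to the sender, in about $\KLD{Q}{P}$ bits. Fast algorithms typically need the shared prior $P$ to factorize. We show that, amortized over a sequence of samples, the prior needs no structure at all. Any lossless compressor can serve as the prior, and it is called once per sample as a black box. The reason is that bits-back coding still works when the receiver never learns $Q$. For $T$ arbitrary targets on $D$ bits whose next-bit probabilities the sender can compute, we encode exact samples at the sum of the KL divergences plus $\Oh(DT^{2/3+\eps})$ bits, for any fixed $\eps>0$. The cost is one sampling pass and one compressor call per target, plus near-linear time in a real-arithmetic model. For factorized targets on $n$ symbols of $b$ bits, the overhead is $\Oh(bn^{1/2+\eps})$ per sample plus $nb+3$ bits paid once. A single factorized sample under an autoregressive prior with context length $m$ has total overhead $\Oh(b(n^{2/3+\eps}+\sqrt{nm}))$. Both factorized bounds extend to exact samples from diagonal Gaussians with parameters in a known range. The receiver needs no dimension-wise information about the target. The results are asymptotic, and the constants depend badly on $\eps$.
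\end{abstract}

\section{Introduction}

A sender holds data $X$, and an encoder network turns it into a distribution $Q=Q_{Z|X}$ over latent representations. The receiver should end up with one sample $Z\sim Q$. If the two parties share randomness and a prior $P$, \emph{relative entropy coding} \citep[REC;][]{flamich2020} achieves this with about $\KLD{Q}{P}$ bits \citep{li2018}. It offers an alternative to quantization in learned lossy compression, but the general algorithms examine exponentially many candidates in $\KLD{Q}{P}$.

\citet{he2024} shorten this search by partitioning the latent space. Their implementation uses axis-aligned grids, factorized $P$ and $Q$, and a receiver who knows the mutual information along every axis. They name these requirements as the main limitations of their method. The restriction on $P$ is a serious one, since learned codecs owe much of their performance to priors that model dependence between latents. A codec based on quantization can use any such prior for the price of running one entropy coder. We ask whether REC can do the same:
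\begin{center}
\emph{Can REC be as cheap as drawing one sample from $Q$ and compressing it losslessly under $P$?}
\end{center}

Drawing and compressing a sample costs $\KLD{Q}{P}+\Ent{Q}$ bits. Bits-back coding recovers the term $\Ent{Q}$, but to do so the receiver must reconstruct $Q$. This is why it is regarded as a tool for lossless compression, where the receiver eventually learns $X$ \citep{flamich2020}. We show that a receiver who never learns $Q$ can still recover nearly all of $\Ent{Q}$. This answers the question positively for sequences of samples, provided that the sender can compute the conditionals of $Q$. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We reduce REC under an arbitrary lossless code to a problem that does not involve the prior, which we call a \emph{blind refund} (Theorem~\ref{thm:stack}). We solve that problem for any $N$ independent bits in time $\Oh(N\log N)$, losing $\Oh(N^{1/2+\eps})$ bits (Theorem~\ref{thm:refund}).
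\item For sequences of discrete targets with computable next-bit probabilities, we obtain exact REC whose overhead per sample vanishes polynomially fast. Neither the targets nor the priors need to factorize, and each is run only once (Corollary~\ref{cor:ar}). For factorized targets the samples can be encoded one at a time, with nearly square-root overhead each and a start-up cost paid once (Corollary~\ref{cor:fact}).
\item For a single factorized sample, we obtain sublinear overhead under every autoregressive prior of sublinear context length (Corollary~\ref{cor:oneshot}).
\item We treat the two families considered by \citet{he2024}. Diagonal Gaussians with parameters in a known range are simulated exactly (Proposition~\ref{prop:gauss}). For uniform targets whose widths are powers of two, the overhead per sample is logarithmic in the dimension (Proposition~\ref{prop:box}).
\end{itemize}

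\section{Preliminary}

Logarithms are in base $2$, $h$ is the binary entropy function, and $|c|$ is the length of a string $c$. We fix $\eps\in(0,1/2]$, and constants in $\Oh(\cdot)$ depend only on $\eps$. Running times count arithmetic operations on real numbers and draws of random numbers. Calls to the target and to the compressor are counted separately.

\paragraph{Relative entropy coding.} The parties have unlimited shared randomness, and the sender also has private randomness. The sender transmits one self-delimiting message. A scheme is \emph{exact} for targets $Q_1,\dots,Q_T$ if the receiver's output has law $Q_1\otimes\dots\otimes Q_T$. Our bounds hold for every fixed choice of targets. If $Q=Q_{Z|X}$ and $P$ is the marginal of $Z$, then the average of $\KLD{Q}{P}$ over $X$ is $I[X;Z]$, which is a lower bound on the codelength of any scheme.

\paragraph{Compressors as priors.} A lossless compressor is a prefix code $C$ on a countable set. It defines a prior $P(z)=2^{-|C(z)|}$ of total mass at most one. For a target $Q$ of finite entropy, put
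\begin{equation}\label{eq:K}
K=\KLD{Q}{P}=\E_Q|C(Z)|-\Ent{Q},\qquad
\kappa=D_{1/2}[Q\,\|\,P]=-2\log\sum_z\sqrt{Q(z)P(z)}.
\end{equation}
Both quantities are nonnegative. Conversely, arithmetic coding turns an autoregressive distribution $P$ into a prefix code with $-\log P(z)\le|C(z)|\le-\log P(z)+2$, evaluating each conditional once.

\paragraph{Bits-back coding.} The sender uses bits that must be transmitted anyway as the randomness for sampling $Z\sim Q$. A receiver who knows $Z$ and $Q$ inverts the sampler and recovers those bits \citep{hinton1993}. In a sequence of items, the code of the earlier items supplies the bits for the next one \citep{frey1997,townsend2019}. The first item has no such supply, which causes a start-up cost.

\section{Relative Entropy Coding with Blind Refunds}

\citet{he2024} partition the space into bins of equal \emph{prior} mass, and the sender pays for the bin index. Suppose instead that the bins had equal \emph{target} mass. The sender could then let data that it wants to send choose the bin, and sample from $Q$ inside it. The receiver would recover that data by checking which bin contains $Z$. The prior plays no part in this, so $Z$ can be compressed in any way. The difficulty is that the receiver must find the bin without knowing $Q$, and the sender must sample from it quickly. We first formalize what is needed.

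\begin{definition}\label{def:refund}
A \emph{refund scheme} for a class of targets is a pair of algorithms with shared randomness $S$.
\begin{itemize}[leftmargin=*]
\item The sender knows $Q$. It reads a prefix $a$ of an independent tape of fair bits, one bit at a time, and outputs a sample $Z$ and a string $\sigma$, the \emph{note}. Conditionally on $S$, the law of $Z$ is $Q$.
\item The receiver does not know $Q$. Given $S$, $Z$ and a stream beginning with $\sigma$, it reads exactly $\sigma$ and outputs $a$.
\end{itemize}
The \emph{loss} of the scheme is $\Ent{Q}-\E|a|+\E|\sigma|$.
\end{definition}

\subsection{Coding Scheme}\label{sec:scheme}

There are $T$ items. Item $t$ has a target $Q_t$, a shared prefix code $C_t$, and a refund scheme with its own shared randomness $S_t$. The parties also share independent infinite strings of fair bits $B_1,\dots,B_T$. The sender starts from the empty string $W_0$ and does the following for $t=1,\dots,T$.
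\begin{enumerate}[leftmargin=*]
\item Extend $W_{t-1}$ by zeros and XOR it with $B_t$. Run the refund scheme for $Q_t$ on this tape, obtaining $a_t$, $Z_t$ and $\sigma_t$.
\item Delete the first $|a_t|$ bits of $W_{t-1}$, or all of them if there are fewer.
\item Prepend $c_t=C_t(Z_t)\,\sigma_t$ to what is left, and call the result $W_t$.
\end{enumerate}
The message is $W_T$. The receiver works through $t=T,\dots,1$. It reads $Z_t$ and then $\sigma_t$ from the front of its string, computes $a_t$, XORs it with the beginning of $B_t$, and prepends the result.

The XOR makes each tape exactly uniform, however far the compressor's output is from uniform. This is what makes the samples exact.

\subsection{Codelength of the chained code}

\begin{theorem}\label{thm:stack}
Suppose that the refund scheme for item $t$ has loss at most $\Delta_t$ and reads at most $D_t$ bits. Let $K_t$ and $\kappa_t$ be given by \eqref{eq:K} for $Q_t$ and $C_t$. Then the scheme of Section~\ref{sec:scheme} is exact, its message is self-delimiting, and
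\begin{equation}\label{eq:main}
\E|W_T|\le\sum_{t=1}^T(K_t+\Delta_t)+\max_{t\le T}\Big(D_t-\sum_{s<t}\kappa_s\Big)+3 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stack}. The maximum in \eqref{eq:main} is the start-up cost. It never exceeds $\max_tD_t$, regardless of $T$ and of how much the codelengths fluctuate.

\subsection{A refund scheme for independent bits}\label{sec:refund}

A bit that equals $1$ with probability $p$ can be generated as follows. With probability $2\min(p,1-p)$, declare it \emph{free} and toss a fair coin. Otherwise give it its likelier value. If all the bits in a list are very likely to be free, we can copy them from the tape. If none is likely to be free, there is almost no entropy to refund. We reduce the general case to these two by polarization \citep{arikan2009} with large random matrices.

Let $\ell$ be a large constant depending on $\eps$. Pad the $N$ bits with deterministic zeros up to the next power of $\ell$, denoted $\bar N=\ell^d$. Each node of the complete $\ell$-ary tree of depth $d$ has its own shared randomness. The procedure below is first called at the root. At a node of depth $t$ it takes probabilities $p_1,\dots,p_M$, where $M=\ell^{d-t}$, and returns independent bits with those probabilities. Put
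\begin{equation}\label{eq:f}
f=\frac1M\sum_{i=1}^M2\min(p_i,1-p_i).
\end{equation}
\begin{enumerate}[leftmargin=*]
\item If $M=1$ or $f\le\bar N^{-2}$, sample the bits privately and append \textsc{private} to the note.
\item Otherwise, if $1-f\le\bar N^{-2}$, decide privately which bits are free. If all are free, read their values from the tape and append \textsc{tape}. If not, finish the sample privately and append \textsc{private}.
\item Otherwise append \textsc{split}. Use a shared uniform permutation to arrange the bits, which are not yet sampled, in $M/\ell$ groups $y^{(k)}\in\F_2^\ell$. Let $G$ be a shared uniform invertible $\ell\times\ell$ matrix over $\F_2$, and write $U^{(k)}=Gy^{(k)}$. For $j=1,\dots,\ell$ in turn:
\begin{enumerate}
\item compute $\Pr(U^{(k)}_j=1\mid U^{(k)}_1,\dots,U^{(k)}_{j-1})$ for each group $k$, by summing over $\F_2^\ell$;
\item call the $j$-th child on these $M/\ell$ probabilities to obtain the bits $(U_j^{(k)})_k$.
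\end{enumerate}
Return the bits $G^{-1}U^{(k)}$ in their original order.
\end{enumerate}
Each word of the note takes two bits. The note lists the visited tree in preorder, so it is self-delimiting. The receiver applies the same permutations and matrices to $Z$ at the \textsc{split} nodes, and concatenates the bits that it finds at the \textsc{tape} nodes. It never uses a probability.

\begin{theorem}\label{thm:refund}
If $\ell=\ell(\eps)$ is large enough, this is a refund scheme for the class of all product distributions on $\{0,1\}^N$. It reads at most $N$ bits and has loss $\Oh(N^{1/2+\eps})$. Both parties run in time $\Oh(N\log 2N)$.
\end{theorem}

The proof is in Appendix~\ref{app:refund}. Each visited node loses at most four bits, and few nodes are visited.

\subsection{Generality of the scheme}

Call a target \emph{$(R,N)$-layered} if its bits are arranged, in a way known to both parties, in $R$ layers of $N$ bits, and the bits of each layer are independent given the earlier layers. We assume that the sender can compute their conditional probabilities.

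\begin{corollary}\label{cor:layer}
The $(R,N)$-layered targets have a refund scheme that reads at most $RN$ bits and has loss $\Oh(RN^{1/2+\eps})$. It evaluates one conditional probability per bit and takes $\Oh(RN\log2N)$ further operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:refund} to the layers in order, with fresh shared randomness for each. After each layer, the unread tape is again fair and independent of everything so far. The losses add by the chain rule for entropy.
\end{proof}

A factorized target on $n$ symbols of $b$ bits is $(b,n)$-layered, with the $r$-th bits of all symbols as layer $r$. If the most significant bits come first, the required probabilities are ratios of masses of one-dimensional intervals. These are the quantities that \citet{he2024} compute for their grids. A collection of $g$ independent targets on $\{0,1\}^D$, each completely arbitrary, is $(D,g)$-layered in the same way.

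\section{Exemplifying the Choice of Target and Prior}

The results of this section are proved in Appendices~\ref{app:cor} and~\ref{app:prop}.

\subsection{Sequences of samples}

Theorem~\ref{thm:stack} and Corollary~\ref{cor:layer} immediately give the following.

\begin{corollary}[Factorized targets, arbitrary priors]\label{cor:fact}
Let $Q_1,\dots,Q_T$ be factorized targets on $n$ symbols of $b$ bits, and let $C_1,\dots,C_T$ be arbitrary prefix codes. There is an exact scheme of expected codelength at most
\[
\sum_{t=1}^TK_t+\Oh\big(Tbn^{1/2+\eps}\big)+nb+3 .
\]
For each item, the sender evaluates $nb$ conditional probabilities, and each party makes one call to the compressor and performs $\Oh(bn\log2n)$ further operations.
\end{corollary}

By processing items in groups we can also drop the assumption that the targets factorize.

\begin{corollary}[Autoregressive targets, arbitrary priors]\label{cor:ar}
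Let $Q_1,\dots,Q_T$ be distributions on $\{0,1\}^D$ whose next-bit probabilities the sender can compute, and let $C_1,\dots,C_T$ be arbitrary prefix codes. There is an exact scheme of expected codelength at most
\[
\sum_{t=1}^TK_t+\Oh\big(DT^{2/3+\eps}\big).
\]
If both parties know a number $\kappa\in(0,D]$ with $\kappa_t\ge\kappa$ for all $t$, the overhead can be replaced by $\Oh(D\sqrt{D/\kappa}\;T^{1/2+\eps})$. For each item, the sender evaluates $D$ next-bit probabilities, and each party makes one call to the compressor and performs $\Oh(D\log2T)$ further operations.
\end{corollary}

The sender thus evaluates the target exactly as often as ordinary ancestral sampling does. For small $\eps$, the overhead falls below one bit per sample once $T$ is a large enough polynomial in $D$.

\subsection{A single sample}

A long latent vector can supply its own start-up bits. The obstacle is that one part must be encoded before the part that carries its code has been sampled, so the second part cannot serve as context for the first. When the context is finite, we avoid this by fixing a few symbols in advance.

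\begin{corollary}[One factorized sample, context-model prior]\label{cor:oneshot}
Let $Q=\prod_iQ_i$ be a factorized target on $n$ symbols of $b$ bits. Let $P(z)=\prod_iP_i(z_i\mid z_{i-m},\dots,z_{i-1})$ with $0\le m\le n$. There is an exact scheme of expected codelength at most
\begin{equation}\label{eq:oneshot}
\KLD{Q}{P}+\Oh\big(b\,(n^{2/3+\eps}+\sqrt{nm})\big).
\end{equation}
Suppose also that both parties know $\rho\in(0,1]$ such that $D_{1/2}[Q_i\,\|\,P_i(\cdot\mid c)]\ge\rho b$ for every $i$ and every context $c$. Then the overhead can be replaced by $\Oh(b\rho^{-1/2}n^{1/2+\eps}+b\rho^{-1}m\log2n)$. In both cases, each party evaluates each $P_i$ on at most one context and performs $\Oh(bn\log2n)$ further operations.
\end{corollary}

The scheme never enumerates contexts, so $m$ may grow polynomially with $n$.

\subsection{Gaussian and uniform targets}

For continuous latents we apply the prior's entropy coder on a randomly shifted grid. We assume that the parties can restrict their one-dimensional densities to such a grid and compute the resulting sums.

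\begin{proposition}[Gaussian targets]\label{prop:gauss}
Fix public numbers $0<s_-\le s_+$, and put $b=\lceil\log(8s_+\ln(2n)/s_-)\rceil$. Consider targets $\prod_{i=1}^n\mathcal N(\mu_i,s_i^2)$ with $s_-\le s_i\le s_+$ and $|\mu_i|\le s_+$, and priors with densities $\prod_ip_i(z_i\mid z_{<i})$. Exact samples from $T$ such targets can be encoded in
\[
\sum_{t=1}^T\KLD{Q_t}{P_t}+\Oh\big(Tbn^{1/2+\eps}\big)+nb
\]
expected bits. If the prior has context length $m$, one exact sample can be encoded within the bound \eqref{eq:oneshot}. For each sample, each party evaluates each $p_i$ on at most one context, and the expected remaining work is $\Oh(bn\log2n)$.
\end{proposition}

For certain uniform targets, linear algebra replaces polarization and all constants are small.

\begin{proposition}[Uniform targets]\label{prop:box}
Consider targets $\prod_{i=1}^nQ_i$, where $Q_i$ is uniform on $2^{k_i}$ consecutive elements of $\{0,\dots,2^b-1\}$. The positions of these intervals and the integers $k_i$ are known only to the sender. Let $\Delta=b(\log(n+1)+5)$.
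\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under arbitrary prefix codes, $T$ exact samples cost at most $\sum_tK_t+T\Delta+nb+3$ expected bits.
\item Under the uniform prior $P$, one exact sample costs at most $\KLD{Q}{P}+\Delta$ expected bits.
\end{enumerate}
Apart from one call to the compressor, the expected time per sample is $\Oh(bn^3)$.
\end{proposition}

The sender therefore distributes the information over the axes as it likes, while the receiver is told only how many axes have each width.

\section{Related Works}

\textbf{Fast REC.} The general schemes of \citet{li2018} and \citet{theis2022} have logarithmic overhead and exponential running time. Splitting the latent into blocks makes them feasible but incurs that overhead in every block; see the survey of \citet{flamich2026survey}. \citet{he2024} enlarge the blocks that can be handled.

The closest line of work uses error-correcting codes. Polar codes were applied to lossy compression by \citet{korada2010}, to approximate channel simulation by \citet{chou2018}, and to exact simulation of binary-output channels by \citet{sriramu2024}. Later work treats additive exchangeable noise \citep{zhao2025}, independent binary channels in learned codecs \citep{ozyilkan2026}, discrete-to-continuous channels \citep{rowan2026}, and general-purpose approximate simulation \citep{pcis2026}. To our knowledge, none of these schemes accepts an arbitrary dependent prior as a black box. The usual route has the receiver model the linearly transformed bits, and an entropy coder for $Z$ gives no efficient way to do that. Our receiver decodes $Z$ in its original coordinates and applies the transform afterwards.

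\textbf{Bits-back coding.} Our stack is that of \citet{frey1997} and \citet{townsend2019}. Bits-back ideas have been used within REC by \citet{flamich2023}, and for singular channels by \citet{flamich2026singular}.

\textbf{Ideas that we borrow.} Embedding a message in a syndrome, so that the reader need not know which positions the writer controls, goes back to coding for defective memories \citep{kuznetsov1974} and wet paper codes \citep{fridrich2005}. \citet{filler2011} use such codes one bit plane at a time in steganography. The refund in Proposition~\ref{prop:box} is this method, and part (b) is close in spirit to quantization with encoder-only side information \citep{martinian2008}. Chaining has been used to separate a source code from a channel code on asymmetric channels \citep{mondelli2018}, and Theorem~\ref{thm:stack} can be seen as a counterpart for REC. The exponent $1/2+\eps$ for large random kernels, and the three-regime potential argument behind it, are due to \citet{fazeli2021} and \citet{guruswami2022}. We give a separate proof because our bits have arbitrary unequal biases that the receiver does not know.

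\section{Conclusions and Limitations}

For targets with computable conditionals, amortized REC is no harder than sampling and lossless compression, up to near-linear extra work. The receiver needs neither a factorized prior nor any knowledge of where the information lies.

Several limitations remain. For a single sample under a prior with unbounded context, our start-up cost cancels the refund, and we prove no useful bound. Outside Proposition~\ref{prop:box}, the total overhead is a power of the problem size and not a logarithm. The constants in Theorem~\ref{thm:refund} are very large, since the running time contains a factor $2^{\ell(\eps)}$. We have not analyzed finite-precision arithmetic or run experiments. Theorem~\ref{thm:stack} accepts any refund scheme, so a better one would carry over to all priors at once.

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Theorem~\ref{thm:stack}}\label{app:stack}

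We check exactness and decodability, and then bound the start-up cost with a supermartingale.

\textbf{Exactness.} Let $\mathcal F_{t-1}$ contain all the randomness of the first $t-1$ items. The string $W_{t-1}$ is $\mathcal F_{t-1}$-measurable and $B_t$ is fresh. Hence the $t$-th tape is fair and independent of $(\mathcal F_{t-1},S_t)$. By Definition~\ref{def:refund}, $Z_t$ has law $Q_t$ given $(\mathcal F_{t-1},S_t)$. Moreover,
\begin{equation}\label{eq:drift}
\E\big[|c_t|-|a_t|\big]=\E|C_t(Z_t)|+\E|\sigma_t|-\E|a_t|\le K_t+\Delta_t .
\end{equation}

\textbf{Decoding.} Suppose that before stage $t$ the receiver holds $W_t$ followed by an arbitrary string $x$. It reads exactly $c_t$ and recovers $Z_t$ and $a_t$. After prepending, it holds $W_{t-1}$, then $(|a_t|-|W_{t-1}|)_+$ zeros, then $x$. By induction it decodes all the items and reads nothing beyond the message. At each stage, the unread bits of the message form a suffix of the current $W_t$. Since $W_0$ is empty, the whole message is read. So the message is self-delimiting.

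\textbf{Length.} We have $|W_t|=|c_t|-|a_t|+\max(|W_{t-1}|,|a_t|)$. Induction gives
\begin{equation}\label{eq:lindley}
|W_T|=\sum_{t=1}^T(|c_t|-|a_t|)+\max_{t\le T}\Big(|a_t|+\sum_{s<t}(|a_s|-|c_s|)\Big).
\end{equation}
Put $Y_t=\sum_{s\le t}(|a_s|-|c_s|+\kappa_s)$, with $Y_0=0$. The maximum in \eqref{eq:lindley} is at most
\[
\max_{t\le T}\Big(D_t-\sum_{s<t}\kappa_s\Big)+\max_{0\le t<T}Y_t .
\]
In view of \eqref{eq:drift}, it remains to show that $\E\max_tY_t\le3$.

Condition on $(\mathcal F_{t-1},S_t)$, and let $\pi(z,\sigma)$ be the law of $(Z_t,\sigma_t)$. The pair $(z,\sigma)$ determines the string $a=a(z,\sigma)$, and it can occur only if the tape begins with $a$. Hence $\pi(z,\sigma)\le2^{-|a|}$. For each $z$ the possible notes are prefix-free. Cauchy--Schwarz over $\sigma$ and Kraft's inequality then give
\[
\sum_{z,\sigma}\pi(z,\sigma)\,2^{(|a|-|C_t(z)|-|\sigma|)/2}
\le\sum_z2^{-|C_t(z)|/2}\sum_\sigma\sqrt{\pi(z,\sigma)\,2^{-|\sigma|}}
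\le\sum_z\sqrt{Q_t(z)\,2^{-|C_t(z)|}}=2^{-\kappa_t/2}.
\]
Thus $2^{Y_t/2}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\Pr(\max_tY_t\ge x)\le2^{-x/2}$ for $x\ge0$. Integrating, $\E\max_tY_t\le2/\ln2<3$. \qed

\subsection{Proof of Theorem~\ref{thm:refund}}\label{app:refund}

We first verify that the procedure is a refund scheme. We then bound its loss by the number of visited nodes, and finally count those nodes.

\textbf{Exactness.} Fix the shared randomness. We claim that, given everything before a call, the call returns independent bits with the requested probabilities. This is clear in steps 1 and 2, since the unread tape is fair. In step 3, under the requested product law the groups are independent. So the bits $(U_j^{(k)})_k$ are independent given the bits with smaller $j$, and they have the probabilities computed in step 3(a). The claim follows by induction on the height of the node. The receiver recomputes the output of every visited node from $Z$, so it recovers the bits read from the tape.

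Each bit read from the tape is an $\F_2$-linear function of the $N$ unpadded coordinates of $Z$. It was free with positive probability, so its value was not determined by the bits read before it. These linear functions are therefore linearly independent, and at most $N$ bits are read. Each of the $d+1$ levels of the tree takes time $\Oh(\bar N)$, and $\bar N\le\ell N$.

\textbf{Loss per node.} For a visited node $v$, let $H_v=\sum_ih(p_i)$ be the entropy of its input. If $v$ splits, the chain rule and the invertibility of $G$ show that $H_v$ is the conditional expectation of the sum of $H_u$ over its children $u$. Hence $\Ent{Q}$ is the expected sum of $H_v$ over the visited nodes that do not split.

In step 1, either $M=1$ and $H_v\le1$, or the inequality $h(x)\le2\sqrt x$ and concavity give $H_v\le M\sqrt{2f}\le\sqrt2$. In step 2, all bits are free with probability at least $1-M(1-f)$. The expected number of bits read is then at least $M-M^2(1-f)\ge H_v-1$. Adding two bits of note per node, we obtain
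\begin{equation}\label{eq:nodes}
\text{loss}\le4\,\E[\text{number of visited nodes}].
\end{equation}

\textbf{One split.} Put $\alpha=\eps/6$ and $\psi(x)=\min(x,1-x)^\alpha$.

\begin{lemma}\label{lem:split}
The following holds for all sufficiently large $\ell$, depending only on $\alpha$. Apply step 3 to arbitrary probabilities $p_1,\dots,p_M$, where $\ell$ divides $M$. Let $f$ be their value of \eqref{eq:f}, and let $f_j$ be the value at the $j$-th child. Then
\[
\E\sum_{j=1}^\ell\psi(f_j)\le\ell^{1/2+4\alpha}\,\psi(f).
\]
\end{lemma}

\begin{proof}
Since $\psi$ is concave, it suffices to bound $\sum_j\psi(F_j)$, where $F_j=\E f_j$. By symmetry, $F_j$ can be computed from one group. Let $I$ be a uniformly random ordered $\ell$-subset of the positions, let $y$ be the bits in those positions, and let $U=Gy$. The matrix $G$ is independent of $(I,y)$. Then
\begin{itemize}[leftmargin=*]
\item $F_j/2$ is the smallest error probability of a guess of $U_j$ from $(I,G,U_{<j})$, and
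\item $1-F_j=\E\big|\E[(-1)^{U_j}\mid I,G,U_{<j}]\big|$.
\end{itemize}
We use three facts.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $v\ne0$, the vector $Gv$ is uniform on the nonzero vectors. So the images of two distinct words agree in their first $j$ coordinates with probability at most $2^{-j}$.
\item The first $j$ rows of $G$ span a uniform $j$-dimensional subspace. It contains a given nonzero vector with probability at most $2^{j-\ell}$.
\item Mark the $M$ positions independently, with probabilities whose average is $x$. Then $I$ contains at least $r$ marked positions with probability at most $(\ell x)^r$. Indeed, by Maclaurin's inequality a uniform $r$-subset is entirely marked with probability at most $x^r$.
\end{enumerate}
Let $r=\lceil1/\alpha\rceil+3$ and $k=\lceil\sqrt\ell\,\rceil$.

\emph{Case 1: $f\le\ell^{-2}$.} Let $e$ indicate the positions where $y$ differs from its likelier value, and let $\|e\|$ be their number. By (iii), $\Pr(e\ne0)\le\ell f/2$ and $\Pr(\|e\|\ge r)\le(\ell f/2)^r$. Guessing $e=0$ shows that $F_j\le\ell f$ for all $j$.

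For $j>k$, guess a pattern $e$ of least weight that is consistent with $U_1,\dots,U_k$. The guess is right if $e=0$. If $1\le\|e\|<r$, there are at most $\ell^r$ competing patterns, so by (i) it is wrong with probability at most $\ell^r2^{-k}$. Using $\ell f\le1/\ell$, we get for large $\ell$
\[
F_j\le\ell f\big(\ell^{-(r-1)}+\ell^r2^{-k}\big)\le\ell^{-1/\alpha}f .
\]
Therefore $\sum_j\psi(F_j)\le(k\ell^\alpha+1)\psi(f)$.

\emph{Case 2: $g:=1-f\le\ell^{-2}$.} Generate $y$ by first deciding which bits are free, and let $A$ be the set of positions in the group that are not. Given $(I,G,A)$, the vector $(U_1,\dots,U_j)$ is uniform unless the span of the first $j$ rows of $G$ contains a nonzero vector supported on $A$. By Jensen's inequality, $1-F_j$ is at most the probability of this exception.

The exception requires $A\ne\emptyset$, so $1-F_j\le\ell g$ for all $j$. For $j\le\ell-k$ and large $\ell$, facts (ii) and (iii) give
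\[
1-F_j\le(\ell g)^r+\ell g\,2^{r-k}\le\ell^{-1/\alpha}g .
\]
Again $\sum_j\psi(F_j)\le(k\ell^\alpha+1)\psi(f)$.

\emph{Case 3: $\min(f,1-f)>\ell^{-2}$.} Here $\psi(f)\ge\ell^{-2\alpha}$. Let $q_I$ be the law of $y$ given $I$, and put
\[
\iota=-\log q_I(y),\qquad\mu=\frac\ell M\sum_{i=1}^Mh(p_i),\qquad w=\ell^{1/2+\alpha}.
\]
Given $I$, the variable $\iota$ is a sum of $\ell$ independent nonnegative terms with means $h(p_i)$. Each term exceeds $x$ with probability at most $2^{1-x}$. By Bernstein's inequality for sub-exponential variables, $\iota$ differs from $\sum_{i\in I}h(p_i)$ by more than $w/2$ with probability at most $2e^{-cw^2/\ell}$, for an absolute constant $c>0$. Hoeffding's inequality for sampling without replacement \citep{hoeffding1963} gives a bound of the same form for the difference between $\sum_{i\in I}h(p_i)$ and $\mu$. So, decreasing $c$ if necessary,
\[
\Pr(|\iota-\mu|>w)\le\delta:=4e^{-c\ell^{2\alpha}}.
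\]

Suppose that $j-1\ge\mu+2w$. At most $2^{\mu+w}$ words have $q_I$-probability at least $2^{-\mu-w}$. Guess one of them that is consistent with $U_{<j}$. By (i), $F_j\le2(\delta+2^{-w})$.

Suppose that $j\le\mu-2w$. Let $q'$ be the restriction of $q_I$ to the words of probability at most $2^{-\mu+w}$, and let $\beta$ be its total mass, so that $\E[1-\beta]\le\delta$. Let $\nu$ be the image of $q'$ under the first $j$ rows of $G$. By (i),
\[
\E_G\sum_u\big(\nu(u)-\beta2^{-j}\big)^2=\E_G\sum_u\nu(u)^2-\beta^22^{-j}\le\sum_yq'(y)^2\le2^{-\mu+w}.
\]
By Cauchy--Schwarz, the law of $(U_1,\dots,U_j)$ given $(I,G)$ is at expected $L^1$ distance at most $2\delta+2^{-w/2}$ from uniform. The expected bias of $U_j$ given $(I,G,U_{<j})$ is at most this distance. So $1-F_j\le2\delta+2^{-w/2}$.

For large $\ell$ both bounds are below $\ell^{-1/\alpha}$, so these indices together contribute at most $1$. At most $4w+2$ indices remain. Hence
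\[
\sum_j\psi(F_j)\le4w+3\le5\ell^{1/2+3\alpha}\psi(f).
\]
In all three cases, the factor multiplying $\psi(f)$ is at most $\ell^{1/2+4\alpha}$ for large $\ell$.
\end{proof}

\textbf{Counting nodes.} Write $\lambda=\ell^{1/2+4\alpha}\ge2$. The permutation and matrix at a node are independent of that node's input. By Lemma~\ref{lem:split}, the expected sum of $\psi(f)$ over the visited nodes of depth $t$ is at most $\lambda^t$. A node that splits has depth less than $d$ and satisfies $\psi(f)\ge\bar N^{-2\alpha}$. The expected number of such nodes is therefore at most
\[
\bar N^{2\alpha}\sum_{t<d}\lambda^t\le\bar N^{2\alpha}\lambda^d=\bar N^{1/2+\eps}.
\]
Each of them has $\ell$ children. By \eqref{eq:nodes}, the loss is at most $4(1+\ell\bar N^{1/2+\eps})=\Oh(N^{1/2+\eps})$. \qed

\subsection{Proofs of Corollaries~\ref{cor:ar} and~\ref{cor:oneshot}}\label{app:cor}

\textbf{Growing groups.} For $\rho\in(0,1]$, define $n_0=0$, $g_j=1+\lfloor\rho n_{j-1}\rfloor$ and $n_j=n_{j-1}+g_j$. Let $L$ be the first index with $n_L\ge T$. We claim that
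\begin{equation}\label{eq:groups}
g_j-\rho n_{j-1}\le1,\qquad L\le2+\rho^{-1}\log T,\qquad\sum_{j\le L}g_j^{1/2+\eps}=\Oh\big(\rho^{-1/2}T^{1/2+\eps}\big).
\end{equation}
The first bound is the definition. The second follows from $n_1=1$, $n_j\ge(1+\rho)n_{j-1}$ and $\log(1+\rho)\ge\rho$. For the third, note that $n_L\le2T$, and that every $u\in(n_{j-1},n_j]$ satisfies $g_j\ge\rho u/2$. The sum is therefore at most $\sum_{u\le2T}(\rho u/2)^{-1/2+\eps}$.

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
Treat a group of $g$ items as one item, with the product target and the concatenated code. Both quantities in \eqref{eq:K} add over the group. The product target is $(D,g)$-layered, so it has a refund scheme of loss $\Oh(Dg^{1/2+\eps})$ that reads at most $Dg$ bits.

Take groups of size $g=\lceil T^{2/3}\rceil$, with the last one possibly smaller. By Theorem~\ref{thm:stack}, the overhead is
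\[
\Oh\big((T/g+1)Dg^{1/2+\eps}\big)+Dg+3=\Oh\big(DT^{2/3+\eps}\big).
\]
For the second claim, use the sizes $g_j$ with $\rho=\kappa/D$, truncating the last group. By \eqref{eq:groups}, the maximum in \eqref{eq:main} is at most $D$, and the losses sum to $\Oh(D\rho^{-1/2}T^{1/2+\eps})$. The running time follows from Corollary~\ref{cor:layer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oneshot}]
Divide the positions into $L$ consecutive \emph{segments}, each followed by a \emph{gap} of $m$ positions, stopping when the positions run out. The sender samples the gaps privately from $Q$ and sends them first, uncompressed, in at most $Lmb$ bits.

Condition on the gaps. Since $Q$ factorizes, the segments are independent and keep their laws. The context of a position in a segment lies in that segment and the preceding gap. So the factors $P_i$ for the positions of a segment form a probability distribution known to both parties. Use its arithmetic code, and treat the segments as the items of Theorem~\ref{thm:stack}. Averaging over the gaps,
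\[
\E\sum_tK_t\le2L+\sum_{i\text{ in a segment}}\E\,\KLD{Q_i}{P_i(\cdot\mid Z_{i-m},\dots,Z_{i-1})}\le2L+\KLD{Q}{P}.
\]
The last step is the chain rule, together with the nonnegativity of the terms for the gaps.

With segments of length $g=\lceil n^{2/3}+\sqrt{nm}\,\rceil$ we have $L\le n/g+1$, and the overhead is at most
\[
L\big(mb+2+\Oh(bg^{1/2+\eps})\big)+gb+3=\Oh\big(b(n^{2/3+\eps}+\sqrt{nm})\big).
\]
Under the additional assumption, summing out the positions of a segment of length $g$ from last to first gives $\sum_z\prod_i\sqrt{Q_iP_i}\le2^{-\rho bg/2}$. Arithmetic codewords have length at least $-\log P$, so this segment has $\kappa_t\ge\rho bg$. Use the lengths $g_j$ and apply \eqref{eq:groups} with $T=n$. The maximum in \eqref{eq:main} is at most $b$. The gaps cost $\Oh(b\rho^{-1}m\log2n)$, and the losses together with the term $2L$ sum to $\Oh(b\rho^{-1/2}n^{1/2+\eps})$.
\end{proof}

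\subsection{Proofs of Propositions~\ref{prop:gauss} and~\ref{prop:box}}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\eta=s_-/\sqrt{\ln(2n)}$, and write $Z_i=\eta(J_i+V_i)$ with $J_i\in\mathbb Z$ and $V_i\in[0,1)$.

\textbf{The shift.} By Poisson summation, the density of $V_i$ satisfies
\[
\omega_i(v)\le1+2\sum_{k\ge1}e^{-2\pi^2k^2s_i^2/\eta^2}\le1+1/n .
\]
So $V$ has density at most $e$ on $[0,1)^n$. The sender draws $V$ by rejection sampling from shared uniform proposals and sends the accepted index in unary. This takes $e$ bits and $e$ proposals in expectation. The indices for all items are placed at the start of the message.

\textbf{The prior on the grid.} Given $V$, the $J_i$ are independent, with probabilities $\eta q_i(\eta(j+V_i))/\omega_i(V_i)$, where $q_i$ is the Gaussian density. Encode them with the conditionals
\[
\frac{\eta\,p_i(\eta(j+V_i)\mid Z_{<i})}{\nu_i(V_i)},\qquad\text{where}\quad\nu_i(v)=\sum_{j\in\mathbb Z}\eta\,p_i(\eta(j+v)\mid Z_{<i}).
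\]
Given $Z_{<i}$, the function $\nu_i$ is a probability density on $[0,1)$, and $V_i$ has density $\omega_i$. The expected divergence of the discrete problem is therefore
\[
\KLD{Q}{P}-\sum_i\E\,\KLD{\omega_i}{\nu_i}\le\KLD{Q}{P}.
\]

\textbf{The refund.} Apply Corollary~\ref{cor:layer} to the residues $J_i\bmod2^b$, and then sample each $J_i$ privately given its residue. This adds $\sum_i\Ent{J_i\mid J_i\bmod2^b,V_i}$ to the expected loss. Let $A_i$ be the integer nearest to $(Z_i-\mu_i)/(2^b\eta)$. Together with the residue and $V_i$, it determines $J_i$. Since $2^b\eta\ge8s_i\sqrt{\ln(2n)}$, the Gaussian tail bound gives $\Pr(|A_i|\ge k)\le(2n)^{-8k}$ for $k\ge1$. Hence $\Ent{A_i}=\Oh(1/n)$, and the added loss is $\Oh(1)$ per sample.

Theorem~\ref{thm:stack}, applied conditionally on the shifts, now gives the first claim. For the second, follow the proof of \eqref{eq:oneshot}. The only further change is that the $J_i$ in the gaps are unbounded. They satisfy $\E|J_i|\le2s_+/\eta+1\le2^b$, so a sign bit and an Elias code transmit each of them in $\Oh(b)$ expected bits.
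\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
Take the layers from the least significant bit upwards. An interval of $2^{k_i}$ integers meets each residue class modulo $2^{k_i}$ exactly once. So the lowest $k_i$ bits of $Z_i$ are uniform and determine the others. Given the earlier layers, a layer $y\in\F_2^n$ therefore consists of some number $r$ of independent fair bits and $n-r$ fixed bits.

For each value of $r$, the parties share a sequence of independent uniform $r\times n$ matrices over $\F_2$. The sender selects the first matrix $A$ whose columns at the fair positions form an invertible matrix. Each trial succeeds with probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$. The sender reads $r$ bits $a$ from the tape and solves $Ay=a$ for the fair bits, which are then exactly uniform. The note contains $r$ in $\lceil\log(n+1)\rceil$ bits and the index of $A$ in unary. The receiver computes $a=Ay$.

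All of the entropy is refunded, and the note has expected length at most $\log(n+1)+5$ per layer. So the loss is at most $\Delta$, and Theorem~\ref{thm:stack} gives (a).

For (b), use shared randomness as the tape. After reading the note for a layer, the receiver knows the system $Ay=a$, which has rank $r$. The sender identifies its solution with $n-r$ more bits. Summed over the layers, these amount to $nb-\sum_ik_i=\KLD{Q}{P}$ bits. In both parts, each layer needs an expected constant number of Gaussian eliminations.
\end{proof}

\end{document}
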